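# Existence of Upper Regular Convexificators for Semilocally Convex Functions, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a semilocally convex function, defined on a locally star-shaped set that affinely spans $\mathbb R^n$, must have an upper regular convexificator somewhere, and whether such a set must have a core point. For $n\le2$ both answers are positive: the function is Gâteaux differentiable at a dense set of core points. For every $n\ge3$ both are negative, with Lebesgue measurable counterexamples. For Borel sets and functions we prove Gâteaux differentiability almost everywhere, provided that the least Hausdorff dimension $\kappa_n$ of a Kakeya set in $\mathbb R^n$ exceeds $n-1$. This condition is established for $n\le4$ and has been announced for all $n$. For Borel functions defined on all of $\mathbb R^n$, the exceptional set has dimension at most $2n-1-\kappa_n$. Conversely, a positive answer to either question for Borel data in all dimensions implies the Minkowski form of the Kakeya conjecture.

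**Key words:** *semilocally convex function, locally star-shaped set, convexificator, Gâteaux differentiability, Kakeya set, Nikodym set*

**Mathematics Subject Classification:** *26B25, 49J52, 28A78, 90C26*

## 1 Introduction

Ewing [6] introduced locally star-shaped sets and semilocally convex (SLC) functions, and observed that SLC functions have one-sided directional derivatives, possibly infinite. Kabgani and Soleimani-damaneh [8] characterized optimality in programs built from these objects by KKT conditions. Their characterization assumes that the objective has an upper regular convexificator (URC) at the point in question. It also uses a directional substitute for Slater's condition, because a locally star-shaped set can have empty interior.

A finite convex function has a URC everywhere and is differentiable almost everywhere, and a convex set that spans $\mathbb R^n$ has interior points. This suggests two questions, which to our knowledge have not been considered. Suppose that a set $S$ spanning $\mathbb R^n$ is locally star-shaped, and a function $f$ is SLC, at *every* point of $S$. Is there at least one point at which $f$ has a URC? Is there at least one point of $S$ at which every direction is feasible?

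Existing results need additional regularity. A continuous SLC function on a closed convex set is convex [10], as noted in [8]. Preiss and Zajíček [17] and Zajíček [22] passed from directional derivatives to Gâteaux differentiability for Lipschitz and pointwise Lipschitz maps, and for maps with Hadamard directional derivatives. An SLC function, however, can be discontinuous everywhere (Example 2.1). The obstruction turns out to be linear accessibility, the phenomenon studied by Nikodym [15] and Davies [4].

Let $\kappa_n$ be the infimum of the Hausdorff dimensions of Kakeya sets in $\mathbb R^n$. We prove the following.

- If $n\le2$, then $f$ is Gâteaux differentiable at a dense set of core points of $S$. No measurability is needed (Theorem 3.1).
- If $n\ge3$, there is an SLC function on $\mathbb R^n$ that vanishes almost everywhere and has no URC at any point. Its minimizers form a locally star-shaped set of full measure with empty core. The construction uses the axiom of choice (Theorem 4.2).
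- If $S$ and $f$ are Borel and $\kappa_n>n-1$, then almost every point of $S$ is a core point at which $f$ is Gâteaux differentiable (Theorem 5.3). For Borel $f$ on $S=\mathbb R^n$, the exceptional set has dimension at most $2n-1-\kappa_n$ (Theorem 5.4).
- If either question has a positive answer for Borel data in every dimension, then all Kakeya sets have full Minkowski dimension (Theorem 6.2).

The inequality $\kappa_n>n-1$ holds for $n=2,3,4$, by results of Davies [5], Wolff [21], and Katz and Zahl [9]. Moreover $\kappa_2=2$ [5] and $\kappa_3=3$ [19]. The equality $\kappa_4=4$ is the subject of the preprint [16]. As reported in [2, Section 1.1], OpenAI has also announced a proof of the local smoothing conjecture, which gives $\kappa_n=n$ for all $n$. We do not use these announcements, and keep $\kappa_n$ explicit. With them, Theorem 5.3 holds in every dimension and Theorem 5.4 always gives the sharp bound $n-1$.

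Section 2 collects definitions and tools. Section 3 treats the plane, and Section 4 gives the counterexample. Borel data are studied in Section 5. Section 6 shows that a Kakeya estimate is indispensable there, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for Lebesgue measure in the appropriate dimension, and $\dim$ for Hausdorff dimension. The normalized measure on the sphere $\mathbb S^{n-1}$ is $\sigma$, and $p_w$ is the orthogonal projection onto $w^\perp$. A set *spans* $\mathbb R^n$ if its affine hull is $\mathbb R^n$.

**Definition 2.1.** [6] A nonempty set $S\subseteq\mathbb R^n$ is *locally star-shaped* if, for all $x,y\in S$, we have $x+\lambda(y-x)\in S$ for all sufficiently small $\lambda>0$. A function $f:S\to\mathbb R$ on such a set is *SLC* if, for all $x,y\in S$ and all sufficiently small $\lambda>0$,
$$f(x+\lambda(y-x))\le f(x)+\lambda(f(y)-f(x)).\tag{2.1}$$
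The threshold for $\lambda$ may depend on $x$ and $y$.

We set $f=+\infty$ outside $S$. A direction $d$ is *feasible* at $x\in S$ if $x+td\in S$ for all small $t>0$. The *core* of $S$ consists of the points at which every direction is feasible. The directional derivative is
$$f'(x;d)=\lim_{t\downarrow0}\frac{f(x+td)-f(x)}t\in[-\infty,+\infty].$$
We call $f$ *Gâteaux differentiable* at $x\in S$ if $f'(x;\cdot)=\langle\nabla f(x),\cdot\rangle$ for some vector $\nabla f(x)$. Such a point lies in the core of $S$.

**Definition 2.2.** [7, 8] A closed set $\partial^*f(x)\subseteq\mathbb R^n$ is a *URC* of $f$ at $x$ if
$$\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t=\sup_{\zeta\in\partial^*f(x)}\langle\zeta,d\rangle\qquad\text{for all }d\in\mathbb R^n.$$

Taking $d=0$ shows that a URC is nonempty. Hence, if a URC exists, the left side is subadditive in $d$ and never equals $-\infty$. At a point of Gâteaux differentiability, $\{\nabla f(x)\}$ is a bounded URC.

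**Example 2.1.** Let $D\subseteq\mathbb R^2$ be a countable dense set with no three collinear points. The indicator function of $D$ is Borel, SLC and nowhere continuous. The set $\mathbb R^2\setminus D$ is locally star-shaped and has empty interior. So Gâteaux differentiability and the core cannot be replaced below by Fréchet differentiability and the interior.

If an open set $W$ meets $S$, then $S\cap W$ is locally star-shaped, it has the same affine hull as $S$, and $f$ is SLC on it. This allows us to localize.

Let $f$ be SLC on $S$. By (2.1), the upper limit of the difference quotients at $x\in S$ is at most each individual quotient. This gives Ewing's formula
$$f'(x;d)=\inf_{t>0}\frac{f(x+td)-f(x)}t.\tag{2.2}$$
In particular, the derivative always exists, and it is less than $+\infty$ as soon as the open ray from $x$ in direction $d$ meets $S$.

**Lemma 2.1.** *Let $f$ be SLC on $S$, and let $L$ be a line meeting $S$ in at least two points.*

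(i) *The restriction $f|_L$ has a finite derivative at all but countably many points of $S\cap L$.*

(ii) *Every open interval of $L$ that meets $S$ contains an open interval which lies in $S$ and on which $f$ is Lipschitz.*

*Proof.* Identify $L$ with $\mathbb R$ and put $\varphi=f|_L$.

(i) Discard the least and greatest elements of $S\cap L$, if they exist. At each remaining point $t$, (2.2) gives $\varphi'_+(t)<+\infty$ and $\varphi'_-(t)>-\infty$. If these derivatives are equal, they are finite. Otherwise, choose a rational $q$ strictly between them. Then $t$ is a strict local extremum of $s\mapsto\varphi(s)-qs$, and a function on $\mathbb R$ has only countably many strict local extrema.

(ii) The given interval contains an open interval $I\subseteq S$. Let $A_k$ be the set of $t\in I$ such that $|\varphi(s)-\varphi(t)|\le k|s-t|$ whenever $|s-t|<1/k$. By (i), the sets $A_k$ cover all but countably many points of $I$. By Baire's theorem, some $A_k$ is dense in an open interval $J\subseteq I$ of length less than $1/k$. For $s,s'\in J$ and $t\in A_k\cap J$,
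$$|\varphi(s)-\varphi(s')|\le k|s-t|+k|t-s'|.$$
Now let $t\to s$. □

**Definition 2.3.** A *Kakeya set* is a compact subset of $\mathbb R^n$ containing a unit segment in every direction. For $n\ge2$, $\kappa_n$ is the infimum of the Hausdorff dimensions of such sets.

We use the following known results.

**(T1)** [12, Theorem 1.4] If $E\subseteq\mathbb R^n$ contains a segment in each direction of a nonempty set $D$ of directions, then $\dim E\ge\kappa_n-(n-1-\dim D)$.

**(T2)** (Marstrand and Mattila; see [14, Chapters 8–10].) Let $A\subseteq\mathbb R^n$ be analytic.

- (a) If $\dim A>n-1$, then $|p_wA|>0$ for almost every $w$.
- (b) Let $m\ge1$ be an integer and $m<s<\dim A$. For almost every subspace $V$ of dimension $n-m$, the points $a\in V^\perp$ with $\dim(A\cap(V+a))\ge s-m$ form a non-null set.

**(T3)** [20, Theorem 1] Suppose that a measurable real function on a bounded measurable set has finite approximate partial derivatives almost everywhere. Then it agrees with a $C^1$ function on a compact subset whose complement in that set has arbitrarily small measure.

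**(T4)** [11] Analytic sets are Lebesgue measurable. A Borel subset of a product of Euclidean spaces admits a Lebesgue measurable selection over its first projection.

Points of $\mathbb R^n$ are often written as $(z,t)\in\mathbb R^{n-1}\times\mathbb R$. The map $\Pi(z,t)=(z/t,1/t)$ is a diffeomorphism of $\{t\ne0\}$ and satisfies
$$\Pi(a+tb,t)=(b+sa,s),\qquad s=1/t.\tag{2.3}$$
Thus it exchanges the base point and the slope of a line. This is the usual link between the Kakeya and Nikodym problems [18].

## 3 Semilocally Convex Functions in the Plane

The idea is to find a dense grid of segments on which the function is Lipschitz. In the plane, no ray can avoid such a grid.

**Theorem 3.1.** *Let $n\le2$, let $S$ be a locally star-shaped set spanning $\mathbb R^n$, and let $f$ be SLC on $S$. Then the points at which $f$ is Gâteaux differentiable are dense in $S$. In particular, the core of $S$ is dense in $S$, and $f$ has a bounded URC at a dense set of points.*

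*Proof.* The case $n=1$ follows from Lemma 2.1. Let $n=2$. By localization, it suffices to find one point of differentiability.

The set $S$ contains a nondegenerate segment and a point outside the line of that segment. Choose affine coordinates in which these are $\{1\}\times[0,1]$ and the origin. For each $s\in(0,1)$ there is $k\ge2$ such that $\lambda(1,s)\in S$ for $1-1/k<\lambda\le1$. By Baire's theorem, one $k$ works for a dense set of $s$ in some open interval $J_0\subseteq(0,1)$. Take an open rectangle $I\times J$ inside the open set
$$\{\lambda(1,s):\ 1-1/k<\lambda<1,\ s\in J_0\}.$$
The ratio $x_2/x_1$ is strictly monotone along each horizontal chord of this rectangle. Hence every such chord contains infinitely many points of $S$.

By Lemma 2.1(ii), for each $s\in J$ there are an open interval $I_s\subseteq I$ with rational endpoints and an integer $M_s$ such that $I_s\times\{s\}\subseteq S$ and $f$ is $M_s$-Lipschitz on this segment. By Baire's theorem, the pair $(I_s,M_s)$ has a constant value $(I_1,M_1)$ on a dense subset $T$ of some open interval $J_1\subseteq J$.

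Every vertical chord of $I_1\times J_1$ now contains infinitely many points of $S$, so the argument can be repeated with the coordinates exchanged. We obtain an open rectangle $\Omega=I_2\times J_2\subseteq I_1\times J_1$, a dense set $T'\subseteq I_2$, and $M\ge M_1$ with the following property. The grid
$$C=\big(I_2\times(T\cap J_2)\big)\cup\big(T'\times J_2\big)$$
lies in $S$, and $f$ is $M$-Lipschitz on each of its horizontal and vertical segments.

Any two points of $C$ can be joined along these segments by a path whose length is arbitrarily close to their $\ell^1$ distance. Therefore $f|_C$ is Lipschitz, and it extends to a Lipschitz function $g$ on $\Omega$. Also, $C$ is dense in every nondegenerate segment of $\Omega$, since such a segment crosses at least one of the two families.

By the theorems of Rademacher and Fubini, there is a horizontal chord of $\Omega$ at almost every point of which $g$ is differentiable. By Lemma 2.1(ii), this chord contains an open interval in $S$ on which $f$ is continuous. There $f=g$, by the density of $C$. Choose a point $x$ of this interval at which $g$ is differentiable.

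For each $d\neq0$ there are $t_j\downarrow0$ with $x+t_jd\in C$. Since $f'(x;d)$ exists by (2.2), it can be computed along this sequence, and it equals $\langle\nabla g(x),d\rangle$. □

## 4 Functions without Upper Regular Convexificators

For $x\in\mathbb R^n$, $b\in\mathbb R^{n-1}$ and $R\ge1$, put
$$\ell(x,b)=x+\mathbb R(b,1),\qquad \ell^\circ(x,b)=\ell(x,b)\setminus\{x\},$$
$$\ell_R(x,b)=\{x+t(b,1):1/R\le|t|\le R\}.$$

**Definition 4.1.** Let $n\ge2$. A set $P\subseteq\mathbb R^n\times\mathbb R^{n-1}$ is a *sparse Nikodym family* if its first projection is $\mathbb R^n$ and each line meets $\ell^\circ(x,b)$ for only finitely many $(x,b)\in P$.

Given such a family, define
$$f_P(z)=\max\{\|z-x\|:(x,b)\in P,\ z\in\ell(x,b)\},\qquad S_P=\mathbb R^n\setminus\bigcup_{(x,b)\in P}\ell^\circ(x,b).$$
The maximum is taken over a nonempty finite set of numbers, and $S_P=\{f_P=0\}$.

**Lemma 4.1.** *Let $P$ be a sparse Nikodym family. Then $f_P$ is SLC on $\mathbb R^n$ and has no URC at any point. Its set of minimizers $S_P$ is dense, is locally star-shaped, and has empty core. If $P$ is closed, then $f_P$ and $S_P$ are Borel.*

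*Proof.* Write $f=f_P$. For a line $L$, let $\varphi_L$ be the maximum of $0$ and the finitely many functions $\|\cdot-x\|$ with $(x,b)\in P$ and $\ell(x,b)=L$. This function is convex. On $L$ we have $f\ge\varphi_L$, with equality outside a finite set. For distinct $y,z\in L$ and small $\lambda>0$, it follows that
$$f(y+\lambda(z-y))=\varphi_L(y+\lambda(z-y))\le(1-\lambda)f(y)+\lambda f(z).$$
So $f$ is SLC.

If $L$ is not one of the lines $\ell(x,b)$, $(x,b)\in P$, then $f$ vanishes on $L$ outside a finite set. This applies to every line parallel to $e_1$. Hence $S_P$ is dense and is the set of minimizers. It is locally star-shaped by (2.1).

If $z\notin S_P$, then $f'(z;e_1)=-\infty$, so there is no URC at $z$.

Let $z\in S_P$. Choose $(z,b)\in P$ and put $v=(b,1)$. Then $f(z+tv)\ge t\|v\|$ for all $t>0$. Thus $v$ is not feasible for $S_P$ at $z$, and $f'(z;v)>0$. Since $z\in S_P$, every line of the family through $z$ is punctured at $z$. All the punctured lines $\ell^\circ(z,b+se_1)$ meet the line $z+v+\mathbb Re_1$, so only finitely many of the pairs $(z,b+se_1)$ belong to $P$. For any other $s$,
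$$f'(z;v+se_1)=f'(z;-se_1)=0<f'(z;v).$$
Hence $f'(z;\cdot)$ is not subadditive, and there is no URC at $z$.

Finally, if $P$ is closed, each set $\{f\ge c\}$ is a projection of a closed set, and so is $\sigma$-compact. □

**Theorem 4.2.** *For every $n\ge3$ there is an SLC function $f:\mathbb R^n\to[0,\infty)$ that vanishes almost everywhere and has no URC at any point. Its zero set is locally star-shaped and has empty core.*

*Proof.* We construct a sparse Nikodym family whose punctured lines have a null union.

To control the measure, we use the following result from [3, Section 5]. Fix a compact square in the plane, and consider the compact sets of pairs (point, direction) whose first projection is that square. For a residual collection of these sets, in the Hausdorff metric, the union of the corresponding punctured lines is null.

The sets whose slopes lie in a prescribed open interval form a nonempty open collection, so one of them has a null union. Take the union over countably many squares covering the plane and over all rational intervals. Enlarge it to a null $G_\delta$ set $N\subseteq\mathbb R^2$. For each $y\in\mathbb R^2$, the set
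$$\Sigma(y)=\{\beta\in\mathbb R:\ell^\circ(y,\beta)\subseteq N\}$$
is then dense. It is also $G_\delta$, since the inclusion of the compact set $\ell_R(y,\beta)$ in an open set is an open condition on $\beta$. Therefore $\Sigma(y)$ has the cardinality $\mathfrak c$ of the continuum.

Enumerate $\mathbb R^n$ as $(x^\alpha)_{\alpha<\mathfrak c}$. We choose slopes $b^\alpha\in\mathbb R^{n-1}$ by transfinite recursion. Let $F_\alpha\subseteq\mathbb R$ be the field generated by the coordinates of the points $x^\gamma$, $\gamma\le\alpha$, and of the slopes $b^\gamma$, $\gamma<\alpha$. Its cardinality is less than $\mathfrak c$. Hence we can choose $b^\alpha$ so that its coordinates are algebraically independent over $F_\alpha$ and $b^\alpha_1\in\Sigma(x^\alpha_1,x^\alpha_n)$.

Put $P=\{(x^\alpha,b^\alpha):\alpha<\mathfrak c\}$. All its punctured lines lie in the null set $\{z:(z_1,z_n)\in N\}$.

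Any line can be written as $L=y+\mathbb Rw$ with $y_j=0$ and $w_j=1$ for some $j$. Let $Y$ be the tuple of the other $2n-2$ coordinates of $y$ and $w$. For a field $F\subseteq\mathbb R$, let $\tau(F)$ be the transcendence degree of $F(Y)$ over $F$. Then $0\le\tau\le2n-2$, and $\tau$ does not increase when $F$ grows.

Suppose that $L$ meets $\ell^\circ(x^\alpha,b^\alpha)$, say
$$y+sw=x^\alpha+t(b^\alpha,1),\qquad t\ne0.$$
The last coordinate gives $t\in F_\alpha(Y,s)$. Dividing by $t$ shows that the coordinates of $b^\alpha$ also lie in this field. Computing the transcendence degree of $F_\alpha(Y,b^\alpha)$ over $F_\alpha$, we obtain
$$(n-1)+\tau(F_\alpha(b^\alpha))\le\tau(F_\alpha)+1.$$
Thus $\tau$ drops by at least $n-2\ge1$ at stage $\alpha$. This can happen at most $(2n-2)/(n-2)\le4$ times. So $P$ is a sparse Nikodym family, and Lemma 4.1 applies. □

**Remark 4.1.** Almost every point is a global minimizer of this function, yet the URC hypothesis of [8, Corollary 5.5] holds at none of them. The example also shows that "Borel" cannot be weakened to "Lebesgue measurable" in the next section.

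## 5 Borel Sets and Functions

Throughout this section, $n\ge2$. For a compact set $A\subseteq\mathbb R^n$, put
$$\Phi(A)=\int_{\mathbb S^{n-1}}|p_wA|\,d\sigma(w).$$
This measures the set of lines that meet $A$. The functional $\Phi$ is monotone, subadditive, homogeneous of degree $n-1$, and continuous along decreasing sequences of compact sets.

For an invertible affine map $T$, we have $\Phi(TA)\le C_T\Phi(A)$ with $C_T$ independent of $A$. Indeed, the linear part $T_0$ induces a diffeomorphism of the sphere, and
$$\|T_0w\|\,|p_{T_0w}TA|=|\det T_0|\,|p_wA|.$$

For a set $G\subseteq\mathbb R^{n-1}\times\mathbb R^{n-1}$, let $\pi G$ be its first projection and put
$$N(G)=\{(a+tb,t):(a,b)\in G,\ 1\le t\le2\}.$$
Let $Q=[0,1]^{n-1}\times[-1,1]^{n-1}$. The first lemma turns the dimension bound into a uniform estimate. Its proof follows the localization arguments of [12, 13].

**Lemma 5.1.** *If $\kappa_n>n-1$, there is $\eta>0$ such that $\Phi(N(G))\ge\eta$ for every compact $G\subseteq Q$ with $|\pi G|>1-\eta$.*

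*Proof.* Otherwise there are compact sets $G_j\subseteq Q$ with $|\pi G_j|\to1$ and $\Phi(N(G_j))\to0$.

Let $U\subseteq\mathbb R^{2n-2}$ be open with $|\pi U|>1/2$, and let $\varepsilon>0$. The set $\pi U$ is a union of dyadic cubes $a+r[0,1]^{n-1}$, each admitting some $b$ with $(a,b)+rQ\subseteq U$. Choose finitely many nonoverlapping such cubes of total measure greater than $1/2$, with data $(a_i,b_i,r_i)$. Put
$$H_j=\bigcup_i\big((a_i,b_i)+r_iG_j\big)\subseteq U.$$
Then $N(H_j)=\bigcup_iT_iN(G_j)$, where $T_i(z,t)=(a_i+tb_i+r_iz,t)$ does not depend on $j$. For large $j$ we therefore have $|\pi H_j|>1/2$ and $\Phi(N(H_j))<\varepsilon$. A sufficiently small open neighborhood $U'$ of $H_j$ is bounded and satisfies
$$\overline{U'}\subseteq U,\qquad|\pi U'|>1/2,\qquad\Phi(N(\overline{U'}))<\varepsilon.$$

Iterate this step with $\varepsilon\to0$, and intersect the closures. The result is a compact set $H$ with $|\pi H|\ge1/2$ and $\Phi(N(H))=0$. By (T2a), $\dim N(H)\le n-1$. By (2.3), $\Pi(N(H))$ contains a segment of direction $(a,1)$ for each $a\in\pi H$. Now (T1) gives $\kappa_n\le n-1$, a contradiction. □

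The next theorem does not involve convexity. Its main step is the passage from almost every direction to every direction.

**Theorem 5.2.** *Assume that $\kappa_n>n-1$. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be Borel, and put $S=\{f<+\infty\}$. Suppose that $f'(x;d)$ exists in $[-\infty,+\infty]$ for all $x\in S$ and all $d$, and that $f$ has finite partial derivatives almost everywhere on $S$. Then $f$ is Gâteaux differentiable almost everywhere on $S$.*

*Proof.* By (T3), it suffices to consider a compact set $Z\subseteq S$ on which $f$ agrees with some $h\in C^1(\mathbb R^n)$. Put $u=|f-h|$. For $x\in Z$ and $w\in\mathbb S^{n-1}$, let
$$\rho(x,w)=\lim_{t\downarrow0}\frac{u(x+tw)}t=\big|f'(x;w)-\langle\nabla h(x),w\rangle\big|.$$
This function is Borel, because the limit can be taken along $t=1/k$.

On any line of direction $w$, all but countably many points of $Z$ are limits of points of $Z$ from the right. At these points $\rho(x,w)=0$. By Fubini's theorem,
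$$\rho=0\quad\text{almost everywhere on }Z\times\mathbb S^{n-1}.\tag{5.1}$$
We must show that the projection of $\{\rho>0\}$ to $Z$ is null. Suppose that it is not.

*Step 1: selecting bad directions.* Apply (T4) and Lusin's theorem, restrict the directions to a small spherical cap, and rotate the coordinates. We obtain a compact set $B\subseteq Z$ with $|B|>0$ and a continuous map $b:B\to[-1,1]^{n-1}$ such that
$$\lim_{t\downarrow0}\frac{u(x+t(b(x),1))}t>0\qquad(x\in B).$$
For fixed $c>0$, the set of $x\in B$ satisfying
$$u(x+t(b(x),1))\ge ct\qquad\text{for all }t\in(0,c]\tag{5.2}$$
has analytic complement, and so is measurable. These sets exhaust $B$ as $c\downarrow0$. After shrinking $B$, we may assume that (5.2) holds on $B$ with one constant $c$.

*Step 2: choosing a point.* Define the analytic sets
$$W_k=\{(x,w)\in\mathbb R^n\times\mathbb S^{n-1}:u(x+tw)\ge ct/2\text{ for some }t\in(0,1/k]\},$$
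and put $\psi_k(x)=\sigma\{w:(x,w)\in W_k\}$. The sets $W_k$ decrease, and (5.1) gives $\psi_k\to0$ almost everywhere on $Z$. Fix a density point $x_0\in B$ that is a Lebesgue point of every $\psi_k$ and satisfies $\psi_k(x_0)\to0$.

*Step 3: counting lines near $x_0$.* Fix $k$, and let $\eta$ be as in Lemma 5.1. Take $r>0$ so small that $2r\le\min(c,1/k)$ and $B$ occupies more than the fraction $1-\eta$ of the cube $x_0+r[0,1]^n$. For some $\theta\in[0,1]$, the compact set
$$D=\{a\in[0,1]^{n-1}:x_0+r(a,\theta)\in B\}$$
has measure greater than $1-\eta$. Put
$$G=\{(a,b(x_0+r(a,\theta))):a\in D\},\qquad A=x_0+r(0,\theta)+rN(G).$$
Lemma 5.1 gives $\Phi(A)\ge\eta r^{n-1}$. Every point of $A$ has the form $x+t(b(x),1)$ with $x\in B$ and $r\le t\le2r$. Hence $u\ge cr$ on $A$, by (5.2).

For each unit vector $w$, the set $A-[r,2r]w$ has measure at least $r|p_wA|$. It lies within distance $5\sqrt n\,r$ of $x_0$. Each of its points $x$ satisfies $(x,w)\in W_k$, because $u(x+tw)\ge cr\ge ct/2$ for some $t\in[r,2r]$. Integrating over $w$ gives
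$$\int_{\|x-x_0\|\le5\sqrt n\,r}\psi_k(x)\,dx\ \ge\ r\,\Phi(A)\ \ge\ \eta r^n.$$
Letting $r\downarrow0$, we obtain a positive lower bound for $\psi_k(x_0)$ that does not depend on $k$. This contradicts the choice of $x_0$. □

**Theorem 5.3.** *Assume that $\kappa_n>n-1$, as is the case for $n=2,3,4$. Let $S$ be a Borel locally star-shaped set spanning $\mathbb R^n$, and let $f$ be a Borel SLC function on $S$. Then every nonempty relatively open subset of $S$ has positive measure. Almost every $x\in S$ is a core point at which $f$ is Gâteaux differentiable, and at such a point*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle\qquad\text{for all }y\in S.\tag{5.3}$$

*Proof.* By localization, the first assertion reduces to $|S|>0$. Choose affinely independent points $y_0,\dots,y_n\in S$, and let $A_k$ be the affine hull of $y_0,\dots,y_k$. We show by induction that $S\cap A_k$ has positive $k$-dimensional measure. The case $k=0$ is trivial.

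The map $(x,\lambda)\mapsto x+\lambda(y_{k+1}-x)$ is a diffeomorphism of $A_k\times(0,1)$ onto an open subset of $A_{k+1}$. The preimage of $S$ contains an interval over each point of $S\cap A_k$. Fubini's theorem completes the induction.

All directional derivatives exist by (2.2). Finite partial derivatives exist almost everywhere on $S$, by Lemma 2.1(i) and Fubini's theorem. Thus Theorem 5.2 applies. Inequality (5.3) follows from (2.2). □

The nondifferentiability set of a convex function on $\mathbb R^n$ has dimension at most $n-1$ [1]. The next theorem extends this bound to Borel SLC functions whenever $\kappa_n=n$.

**Theorem 5.4.** *Let $f:\mathbb R^n\to\mathbb R$ be Borel and SLC. The set of points at which $f$ is not Gâteaux differentiable has Hausdorff dimension at most $2n-1-\kappa_n$. For $n=2,3$, this is the sharp bound $n-1$.*

*Proof.* We may assume that $\kappa_n>n-1$, since otherwise the bound is trivial. Let $g$ be the supremum of the affine minorants in (5.3). Then $g$ is a finite convex function, $g\le f$, and the Borel set $E=\{f\ne g\}$ is null.

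Fix a direction. On almost every line $L$ of that direction, $f=g$ on a dense subset. Hence $f=g$ wherever $f|_L$ is continuous, and $E\cap L$ is countable by Lemma 2.1(i). Applying (T2b) with $m=n-1$ gives
$$\dim E\le n-1.$$

Let $E'$ be the union of $E$ and the nondifferentiability set of $g$. This is a Borel set of dimension at most $n-1$. Suppose that $x\notin E'$ and $f$ is not Gâteaux differentiable at $x$. Then $f'(x;v)\ne g'(x;v)$ for some unit vector $v$, and consequently
$$x+tv\in E\qquad\text{for all small }t>0.\tag{5.4}$$

Cover the sphere by finitely many small closed caps. For one cap, let $B$ be the analytic set of points $x\notin E'$ such that $f'(x;v)\neq g'(x;v)$ for some $v$ in the cap. It suffices to show that $\dim B\le2n-1-\kappa_n$.

Suppose that $2n-1-\kappa_n<s<\dim B$. Then $s>1$. By (T2b) with $m=1$, there is a hyperplane $H$, transversal to all directions in the cap, with $\dim(B\cap H)\ge s-1$. Choose coordinates in which $H=\{t=0\}$. By (5.4) and (2.3), the set $\Pi(E\setminus H)$ contains a segment of direction $(a,1)$ for each $(a,0)\in B\cap H$. Hence (T1) yields
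$$n-1\ge\dim\Pi(E\setminus H)\ge\kappa_n-\big(n-1-(s-1)\big).$$
This says that $s\le2n-1-\kappa_n$, a contradiction.

The function $x\mapsto|x_1|$ shows that the bound $n-1$ is sharp. □

## 6 Necessity of a Kakeya Estimate

We now show that the Borel problem is at least as hard as the Minkowski form of the Kakeya conjecture. The proof uses the Baire category method of [13], in the spaces of codes employed in [2, 3, 12]. In [2, Theorem 1.1], that method produces families of lines whose union meets any other line in a null set. Here we need finite intersections.

**Lemma 6.1.** *If some Kakeya set in some $\mathbb R^m$ has lower Minkowski dimension less than $m$, then for some $n$ there is a closed sparse Nikodym family in $\mathbb R^n$.*

*Proof.* Let $\operatorname{cov}(X,\delta)$ be the least number of cubes of side $\delta$ needed to cover $X$. Cartesian powers of a Kakeya set are Kakeya sets. Taking a sufficiently high power, we obtain a dimension $n$, a Kakeya set $A\subseteq\mathbb R^n$, and scales $\delta_j\to0$ such that
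$$\operatorname{cov}(A,\delta_j)=O\big(\delta_j^{-(n-3)}\big).\tag{6.1}$$
Such estimates are preserved by finite unions and Lipschitz maps. Call a compact set $X$ *thin* if $\operatorname{cov}(X,\delta_j)=O(\delta_j^{-(n-2)})$. Put $k=2n-1$.

*Step 1. Given $x_0\in\mathbb R^n$, $b_0\in\mathbb R^{n-1}$, $R\ge1$ and $\varepsilon>0$, there are a neighborhood $U$ of $x_0$ and a thin set $X$ with the following property. For every $x\in U$ there is $b$ with $\|b-b_0\|\le\varepsilon$ and $\ell_R(x,b)\subseteq X$.*

A large dilate of $A$ contains, for each $a\in\mathbb R^{n-1}$ with $\|a\|\le1$, a segment of direction $(a,1)$ whose last coordinate ranges over an interval of length $2R+1$. Therefore a finite union $A_1$ of vertical integer translates of this dilate contains segments
$$\{(\beta(a)+sa,s):|s|\le R\},\qquad\|a\|\le1.$$
The map $\beta$ is bounded, because $A_1$ is bounded.

The set $A_2=\Pi(A_1\cap\{1/R\le|s|\le R\})$ satisfies (6.1). By (2.3), it contains $(a+t\beta(a),t)$ for $1/R\le|t|\le R$. Choose $\mu>0$ with $\mu\sup\|\beta\|\le\varepsilon$, and put
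$$X=\{x_0+(\mu z+tb_0,\ t+h):(z,t)\in A_2,\ |h|\le1\}.$$
This is a Lipschitz image of $A_2\times[-1,1]$, so it is thin. For $x=x_0+(\mu a,h)$ with $\|a\|\le1$ and $|h|\le1$, the slope $b=b_0+\mu\beta(a)$ has the required properties.

*Step 2. If $X_1,\dots,X_k$ are thin, then for almost every $(y_1,\dots,y_k)\in\mathbb R^{nk}$ no line meets all the sets $X_i+y_i$.*

An exceptional tuple has the form $y_i=z+s_iw-z_i$, where $w\in\mathbb S^{n-1}$, $z\in w^\perp$, $s_i\in\mathbb R$ and $z_i\in X_i$. The pairs $(z,w)$ form a smooth manifold of dimension $2n-2$. The tuples arising from a bounded range of these parameters can therefore be covered by $O(\delta_j^{-\gamma})$ cubes of side $\delta_j$, where
$$\gamma=(2n-2)+k+k(n-2)=nk-1.$$
Hence the exceptional tuples form a null set.

*Step 3. The category argument.* Let $C_1,C_2,\dots$ be the closed unit lattice cubes of $\mathbb R^n$. Measure the distance between pairs $(x,b)$ by the maximum of the two Euclidean distances. Let $\mathcal K_q$ be the space of compact subsets of $C_q\times\mathbb R^{n-1}$ whose first projection is $C_q$. It is complete in the Hausdorff metric, so $\mathcal K=\prod_q\mathcal K_q$ is a Baire space.

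For $R\in\mathbb N$, let $\mathcal U_R$ consist of the sequences $(P_q)\in\mathcal K$ with the following property. No line meets $\ell_R(x,b)$ for $k$ pairs $(x,b)\in P_1\cup\dots\cup P_R$ whose mutual distances are at least $1/R$. The complement of $\mathcal U_R$ is closed, since the pairs and their collinear witness points have convergent subsequences. Thus $\mathcal U_R$ is open.

To prove that $\mathcal U_R$ is dense, fix $(P_q)\in\mathcal K$ and $0<\varepsilon<1/(2R)$. For each $q\le R$, apply Step 1 at every pair of $P_q$. By compactness, we can select finitely many pairs $(x_i,b_i)\in P_q$, with associated sets $U_i$ and $X_i$, and closed balls $V_i$ of center $x_i$ and radius $r_i\le\varepsilon$, such that:

- the selected pairs are $\varepsilon$-dense in $P_q$;
- the balls $V_i$ cover $C_q$;
- the ball concentric with $V_i$ and of twice its radius lies in $U_i$.

Use distinct indices $i$ for distinct values of $q$. By Step 2, there are vectors $y_i$ with $\|y_i\|\le r_i$ such that no line meets $X_i+y_i$ for $k$ distinct indices. Define
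$$P^{\,i}=\{(x,b):x\in V_i\cap C_q,\ \|b-b_i\|\le\varepsilon,\ \ell_R(x,b)\subseteq X_i+y_i\}.$$
This set is compact and has diameter at most $2\varepsilon<1/R$. Its first projection is $V_i\cap C_q$, because $V_i-y_i\subseteq U_i$.

For $q\le R$, replace $P_q$ by the union of its pieces $P^{\,i}$. The new set belongs to $\mathcal K_q$ and is within Hausdorff distance $2\varepsilon$ of $P_q$. Pairs at mutual distances at least $1/R$ lie in different pieces, so the new sequence belongs to $\mathcal U_R$. This proves density.

Finally, choose $(P_q)\in\bigcap_R\mathcal U_R$ and put $P=\bigcup_qP_q$. This set is closed and has first projection $\mathbb R^n$. If a line met $\ell^\circ(x,b)$ for $k$ distinct pairs in $P$, the definition of $\mathcal U_R$ would be violated for large $R$. So $P$ is a sparse Nikodym family. □

**Theorem 6.2.** *Each of the following statements implies that, for every $m$, every Kakeya set in $\mathbb R^m$ has Minkowski dimension $m$.*

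(i) *For every $n$, each Borel SLC function $f:\mathbb R^n\to\mathbb R$ has a URC at some point.*

(ii) *For every $n$, each Borel locally star-shaped set spanning $\mathbb R^n$ has nonempty core.*

*Proof.* If the conclusion fails, Lemma 6.1 provides a closed sparse Nikodym family $P$. By Lemma 4.1, $f_P$ contradicts (i) and $S_P$ contradicts (ii). □

Theorems 5.3 and 6.2 give the following chain. Each statement in it is understood to hold in all dimensions $n\ge2$.

$$
\begin{array}{c}
\text{Kakeya sets have Hausdorff dimension }n\\
\Downarrow\\
\text{Borel SLC functions on }\mathbb R^n\text{ are Gâteaux differentiable almost everywhere}\\
\Downarrow\\
\text{every Borel SLC function on }\mathbb R^n\text{ has a URC somewhere}\\
\Downarrow\\
\text{Kakeya sets have Minkowski dimension }n
\end{array}
$$

## 7 Conclusions

Without any regularity assumption, semilocal convexity guarantees a URC at some point exactly when $n\le2$. The same threshold governs the existence of core points in locally star-shaped sets that span $\mathbb R^n$. Lebesgue measurability does not change this threshold.

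Borel measurability does change it. Whenever $\kappa_n>n-1$, and in particular in dimensions three and four, a Borel SLC function on a spanning Borel locally star-shaped set has a bounded URC at almost every point. In higher dimensions this conclusion depends on the announced Kakeya estimates. Theorem 6.2 shows that any proof covering all dimensions must also prove the Minkowski form of the Kakeya conjecture.

Theorem 5.4 concerns functions defined on the whole space. We leave open the optimal dimension of the exceptional set on a general Borel locally star-shaped domain.
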